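# A provable exponential quantum memory advantage for estimating the outcome of gradient-descent training

Claude

*Autonomous unpublished manuscript*

**Proposed quantum speedups for training classical models rest on oracles for the training dynamics and on complexity assumptions. We obtain an advantage in memory that needs neither. Consider least squares with $n$ features and independent Gaussian examples, whose unknown covariance lies between $I$ and $O(\log^2 n)I$. A register of $\lceil\log_2(n+3)\rceil$ qubits and $O(\log n)$ bits estimates the optimal loss, or any chosen optimal weight, from one pass over $n\,\mathrm{polylog}(n)$ examples. Every classical learner that does so with $s$ bits of memory and $P$ passes in a fixed order over $N$ examples obeys $NPs\ge n^2/\mathrm{polylog}(n)$. With the same data and polylogarithmically many epochs, it therefore needs almost as much memory as the whole model. Logarithmic quantum memory also suffices to estimate outcomes of stochastic gradient descent with small learning rates in two nonlinear settings: smooth networks of fixed width trained for a fixed time on Gaussian data, and dissipative polynomial models with bounded second moments.**

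Liu *et al.* [1] proposed that training classical neural networks could become a principal use of quantum computers. They store $n$ weights in $\mathrm{polylog}(n)$ qubits and follow stochastic gradient descent (SGD) by Carleman linearization [2,3]. Two questions decide what such a proposal achieves. The first is how the training data enter the machine, since the algorithm assumes an oracle for the linearized dynamics [4]. The second is whether a classical algorithm could do equally well, as has happened elsewhere in quantum machine learning [5]. The evidence on this point in Ref. [1] is the BQP-hardness of general differential equations. That evidence is conditional, and it does not concern any particular kind of training data.

Memory is a resource for which both questions can be settled. Exponential quantum savings have long been known for streams in adversarial order [6]. Zhao *et al.* [7] recently obtained them for tasks such as classification and dimension reduction, by building oracles from classical samples; see also Ref. [8]. Their classical lower bounds use streams with correlations between samples. Bouland, Ding and Jain [9] treat random order, for search problems built from error-correcting codes. These works leave open the textbook setting of learning, with independent examples, Gaussian features and a square loss.

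In this work, we show that this setting already separates $O(\log n)$ qubits from $n/\mathrm{polylog}(n)$ bits. The quantum learner applies one two-level rotation for each number it reads. It uses no oracle, quantum random access memory (QRAM) or sparsity. The classical learner may compute without limit and may return to its data for many epochs. With much less memory than the model, and a nearly linear number of reads, it still cannot tell whether the features explain 99% or 1% of the variance of the label.

Kong and Valiant [10] studied this last task without memory constraints. Earlier memory lower bounds address other tasks, such as recovering the weight vector [11] or detecting sparse correlations and recovering planted signals [12]. Our classical bound has a one-bit output, and it has to hold for a task that a logarithmic quantum memory solves.

The advantage concerns memory only. Our learners read every example, and they return properties of the trained model, such as its loss or selected weights. They do not return all $n$ weights.

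## I. Theorems

We first state the results informally. Formal statements and proofs are in the supplemental material. In the first three theorems an example is $z=(y,x)\sim\mathcal N(0,\Gamma)$, with label $y\in\mathbb R$, features $x\in\mathbb R^n$ and unknown $\Gamma$.

**Theorem 1 (Informal).** *If $I\preceq\Gamma\preceq\kappa I$, the optimal least-squares loss and any chosen optimal weight can be estimated to error $\epsilon$ with $\lceil\log_2(n+3)\rceil$ qubits, $O(\log(n\kappa/\epsilon))$ bits and one pass over $n\log n\cdot\mathrm{poly}(\kappa,1/\epsilon)$ examples.*

**Theorem 2 (Informal).** *For some $\kappa=O(\log^2n)$ and constant $\epsilon$, a classical learner for either task, with $s$ bits of memory and $P$ passes in a fixed order over $N$ examples, satisfies*
$$NPs\ge n^2/\mathrm{polylog}(n).$$

Ordinary SGD meets this bound up to logarithms, with $N$ and $s$ both nearly linear in $n$. For the quantum learner the same product is $n\,\mathrm{polylog}(n)$.

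**Theorem 3 (Informal).** *Let $\Gamma$ have bounded norm. Consider a smooth network with $n$ inputs and a fixed number of neurons, trained by SGD for a fixed time with learning rate a small multiple of $1/n$ or less. Its final loss and its parameters after the first layer can be estimated to constant error with $O(\log n)$ qubits and bits and $O(n\log n)$ examples. No dissipation is assumed.*

**Theorem 4 (Informal).** *Consider a dissipative polynomial loss of degree $q$ and any data distribution for which its coefficients have second moments at most $V$. Linear and quadratic functions of the weights found by projected SGD with a small learning rate can be estimated to error $\epsilon$ with $\mathrm{poly}(q,\log(nV/\epsilon))$ qubits and bits and $V\,\mathrm{poly}(q,1/\epsilon)$ examples, for any number of iterations.*

Theorem 4 is an oracle-free counterpart of the fully dissipative theorem of Ref. [1]. It contains Gaussian least squares, so by Theorem 2 no classical algorithm matches its memory and sample bounds together.

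The algorithm of Theorem 1 works as follows.

- The register has one level per coordinate of $z$, a reference level and an auxiliary level. It starts in an equal superposition of the reference level and the label's level.
- When the entry $z_i$ arrives, level $i$ is rotated towards the auxiliary level by a small angle, nearly proportional to $z_i$.
- After each example, the run is abandoned if the auxiliary level is occupied. On average this applies one gradient step $I-\eta\Gamma/2$.
- Interference with the reference level then gives entries of $e^{-t\Gamma}$, and hence of $\Gamma^{-1}$.

## II. Hiding a signal from classical memory

This section describes the idea behind Theorem 2. The label is correlated with a random direction $a_1$ in feature space, but noise masks the correlation. The same noise appears along a second direction $a_2$, masked by further noise, and so on. A good predictor must add up the whole chain so that the noise cancels. Cutting the middle link makes the label almost unpredictable.

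A quantum register moves from $|a_j\rangle$ to $|a_{j+1}\rangle$ using about $n$ examples. A classical memory retains only a small part of each direction, and this loss compounds along the chain.

To prove this, we differentiate the learner's acceptance probability in the strength of the middle link and integrate by parts repeatedly in the hidden directions. Each integration contributes a factor $1/n$ and one more derivative in the covariance. We show that each such derivative costs only about $\sqrt{NPs}$.

## III. Conclusion and outlook

The compression of weights into amplitudes, on which Ref. [1] builds, gives an unconditional exponential saving in memory for Gaussian least squares. Three questions remain. Does the classical bound survive an arbitrary reshuffling of examples between epochs? Can Theorem 3 be made efficient in the training time and the width, on which our constants depend without control? Can nonlinear networks without dissipation be handled on non-Gaussian data?

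---

# Supplemental material

## I. Setting and theorems

### A. Assumptions on the learning setup

Examples are independent and identically distributed.

- A *classical learner* reads $N$ examples $P$ times, always in the same order, and keeps at most $s\ge1$ bits between examples. Its update is any randomized function of the time, its memory and the entire current example.
- A *quantum learner* reads each example once and applies operations that depend on it. We count its classical bits as well as its qubits.
- In Theorems S1 and S3, the quantum learner does not even store the current example. It reads pairs (index, value) one by one. Their order is drawn independently for each example from a fixed distribution invariant under reversal. A learner with read access to the example can arrange this by scanning forwards or backwards on a fair coin.

Real numbers can be rounded to logarithmically many bits, because gate errors add up at most linearly. We suppress this rounding. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The label is coordinate $0$ of $z$. For least squares, write
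$$\mathcal L^*=\min_\theta\mathbb E(y-\theta\cdot x)^2=\min_{v:\,v_0=1}v^T\Gamma v,$$
and let $\theta^*$ be the minimizer.

### B. Theorems

**Theorem S1.** *Let $n\ge2$, $I\preceq\Gamma\preceq\kappa I$, $0<\epsilon\le1/2$ and $1\le i\le n$. A quantum learner with $\lceil\log_2(n+3)\rceil$ qubits and $O(\log(n\kappa/\epsilon))$ bits estimates $\mathcal L^*$ and $\theta_i^*$ to additive error $\epsilon$, with probability $0.9$, from $n\log n\cdot\mathrm{poly}(\kappa,1/\epsilon)$ examples.*

**Theorem S2.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $3\le k\le\log_2n$ be an integer, and put $\kappa=5\cdot10^5k^2$. Suppose a classical learner solves one of the following problems with probability $2/3$ whenever $I\preceq\Gamma\preceq\kappa I$:*

*(a) decide whether $\mathcal L^*\le0.01\,\mathbb Ey^2$ or $\mathcal L^*\ge0.99\,\mathbb Ey^2$, given that one holds;*

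*(b) find the sign of $\theta_1^*$, given that $|\theta_1^*|\ge0.8$.*

*Then*
$$(N+n)Ps\ge c\,k^{-29}n^{2-2/k},\qquad N\ge c\,k^{-28}n^{1-2/k}.$$
*The second bound also holds with unlimited memory, and hence for quantum learners.*

Theorem 2 follows with $k=\lfloor\log_2n\rfloor$. For that $\kappa$ and constant $\epsilon$, the number of examples in Theorem S1 is optimal up to logarithms.

For the next theorem, a network has first-layer weights $W\in\mathbb R^{n\times r}$ and further parameters $\beta\in\mathbb R^h$. Its loss on an example is $\psi(y,W^Tx,\beta)$. We assume that $\psi\ge0$ is smooth and that $\psi$ and all its derivatives grow at most polynomially. This includes tanh networks of any fixed depth with the square loss.

**Theorem S3.** *Fix $r,h,\psi$, an initial value $\beta_0$, and $\kappa,\tau,\epsilon>0$. There is a constant $C$ such that the following holds for all $n\ge2$, all $\Gamma\preceq\kappa I$, all known initial weights $W_0$ with unit columns, and all learning rates $\eta\le1/(Cn)$. A quantum learner with $\lceil\log_2(n+3)\rceil$ qubits, $C\log n$ bits and $Cn\log n$ examples estimates $\beta$ and the population loss after $\lfloor\tau/\eta\rfloor$ steps of SGD to error $\epsilon$, with probability $0.9$.*

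For the last theorem, $z$ has any distribution and a bar denotes expectation. The loss is
$$\mathcal L(\theta;z)=\tfrac12\theta^TH(z)\theta+\sum_{1\le a+b\le q}(\theta^{\otimes a})^TA_{ab}(z)\,\theta^{\otimes b},$$
with $H(z)$ symmetric. We call it *dissipative* if, for known numbers $f_{ab}$,
$$\bar H\succeq I,\qquad\|\bar A_{ab}\|\le f_{ab},\qquad\sum(a+b)^2f_{ab}\le\tfrac12.\tag{1}$$
This is a weak-nonlinearity condition of the kind used in Ref. [2]. Let $V$ be a known bound on $\|\mathbb EH^2\|$, $\|\mathbb EA_{ab}^TA_{ab}\|$ and $\|\mathbb EA_{ab}A_{ab}^T\|$.

**Theorem S4.** *Assume (1) and $0<\epsilon\le1/2$. Let the vectors $\theta_0,v$ and the matrix $O$ be real blocks of known unitaries on $O(\log n)$ qubits. Let $\theta_T$ be the result of $T$ steps of SGD from $\theta_0$, projected onto the unit ball, with learning rate $\eta\le c\epsilon^2/(q^6V)$ for a small absolute constant $c$. For every $T$, a quantum learner estimates $v^T\theta_T$ and $\theta_T^TO\theta_T$ to error $\epsilon$, with probability $0.9$. It uses $V\,\mathrm{poly}(q,1/\epsilon)$ examples and keeps $O(q^2\log(1/\epsilon)\log(nqV/\epsilon))$ qubits and bits between examples.*

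In Theorems S3 and S4, SGD uses a fresh example at each step, and the probability includes its randomness. When $I\preceq\Gamma\preceq\kappa I$, the loss $\frac12(\theta\cdot x-y/2\kappa)^2$, with its constant term dropped, satisfies (1) with $V=O(\kappa^2n)$.

## II. Quantum algorithms

### A. One rotation per number

Building an evolution from small random steps follows Campbell [13] and the oracle sketching of Ref. [7]. The following version never stores an example.

**Lemma 1.** *Let $\Gamma\preceq\kappa I$ and $t\ge0$, and let $u,v\in\mathbb R^{n+1}$ be known unit vectors. From $J$ examples, a register with $n+3$ levels produces an outcome in $\{0,\pm1\}$ with mean*
$$u^Te^{-t\Gamma}v+O(t^2\kappa^2n\log n/J).$$

*Proof.* The levels are $|0\rangle,\dots,|n\rangle,|\mathrm{ref}\rangle,|*\rangle$. Put $\eta=2t/J$ and start in $(|\mathrm{ref}\rangle+|v\rangle)/\sqrt2$.

Number the entries of the current example in their order of arrival. Keep the running value $R_i=(1+\eta\sum_{l\le i}z_l^2)^{1/2}$, with $R_{-1}=1$. On reading $z_i$, apply
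$$|i\rangle\mapsto c_i|i\rangle+s_i|*\rangle,\qquad|*\rangle\mapsto-s_i|i\rangle+c_i|*\rangle,$$
where $c_i=R_{i-1}/R_i$ and $s_i=\sqrt\eta\,z_i/R_i$. After the example, test for $|*\rangle$, and stop with outcome $0$ if it is found.

The surviving branch fixes $|\mathrm{ref}\rangle$ and acts on the coordinate levels by a lower triangular contraction $K$. The products of the $c_l$ telescope, so
$$K_{ij}=-\frac{\eta z_iz_j}{R_{i-1}R_i}\quad(j<i),\qquad K_{ii}=1-\frac{\eta z_i^2}{R_i(R_i+R_{i-1})}.$$
Write $K=I-\eta\,\mathrm{tri}(zz^T)+\eta E$, where $\mathrm{tri}$ keeps the strictly lower triangle and half of the diagonal. We claim that, for each order,
$$\|\mathbb EE\|=O(\eta\kappa^2n\log n).\tag{2}$$

The diagonal obeys $0\le E_{ii}\le\eta z_i^2\|z\|^2$, whose mean is $O(\eta\kappa^2n)$. Below the diagonal, $E_{ij}=\omega_iz_iz_j$ with $\omega_i=1-1/(R_{i-1}R_i)$. The $\omega_i$ are nondecreasing and lie in $[0,\eta\|z\|^2]$. For unit vectors $a,b$, summation by parts gives
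$$\Big|\sum_{j<i}a_iE_{ij}b_j\Big|\le\eta\|z\|^2\max_l|Y_l|,\qquad Y_l=\sum_{i\ge l}\sum_{j<i}a_ib_jz_iz_j.$$

By dyadic splitting, the strictly lower triangle of $\Gamma$ is a sum of $O(\log n)$ matrices, each a direct sum of submatrices of $\Gamma$. Hence $|\mathbb EY_l|=O(\kappa\log n)$. Each $Y_l$ is a Gaussian quadratic form of variance at most $2\kappa^2$, so hypercontractivity gives $\|Y_l-\mathbb EY_l\|_{L^p}=O(p\kappa)$. Taking $p$ of order $\log n$ yields $\|\max_l|Y_l|\|_{L^2}=O(\kappa\log n)$. Since $\mathbb E\|z\|^4=O(\kappa^2n^2)$, Cauchy–Schwarz proves (2).

Reversing the order transposes $\mathrm{tri}(\Gamma)$. Averaging over the order as well therefore gives
$$\bar K=I-\eta\Gamma/2+O(\eta^2\kappa^2n\log n)=e^{-\eta\Gamma/2}+O(\eta^2\kappa^2n\log n).$$
After $J$ examples, measure $|\mathrm{ref}\rangle\langle u|+|u\rangle\langle\mathrm{ref}|$. By independence, the mean outcome is $u^T\bar K^Jv$. Both $\bar K$ and $e^{-\eta\Gamma/2}$ are contractions, so the $J$ errors add. ∎

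### B. Least squares

*Proof of Theorem S1.* We have
$$\mathcal L^*=\frac1{(\Gamma^{-1})_{00}},\qquad\theta_i^*=-\frac{(\Gamma^{-1})_{i0}}{(\Gamma^{-1})_{00}},\qquad(\Gamma^{-1})_{00}\ge\frac1\kappa.$$
It suffices to estimate two entries of $\Gamma^{-1}$ to error $O(\delta)$, where $\delta$ is a small multiple of $\epsilon/\kappa^2$.

Put $t_0=\ln(1/\delta)$. Then $\|\Gamma^{-1}-\int_0^{t_0}e^{-t\Gamma}dt\|\le\delta$. Draw $t$ uniformly from $[0,t_0]$, apply Lemma 1 with $J$ of order $t_0^3\kappa^2n\log n/\delta$, and multiply the outcome by $t_0$. Average $O(t_0^2/\delta^2)$ successive runs on the same register. The classical memory holds a constant number of counters and running sums. ∎

### C. Networks without dissipation

We reduce training to finitely many order parameters, as is standard for Gaussian data [14].

*Proof of Theorem S3.* All constants may depend on the fixed quantities, but not on $n$, $\Gamma$ or $W_0$. Let $\theta=(W,\beta)$, with the Euclidean norm, and let $\bar{\mathcal L}$ be the population loss. On any ball of constant radius, Gaussian moment bounds show that $\bar{\mathcal L}$, its gradient and its Hessian are $O(1)$. They also show that a single-example gradient has second moment $O(n)$.

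The gradient flow obeys $\int\|\dot\theta\|^2dt\le\bar{\mathcal L}(\theta_0)$, so it stays in such a ball up to time $\tau$. Stop SGD when it leaves a ball of radius larger by one. Its accumulated noise is then a martingale with second moment $O(\eta n)$. By the inequalities of Doob and Grönwall, SGD stays within any prescribed constant distance of the flow, with probability $0.99$, once $\eta n$ is small enough. The Euler scheme with a large constant number $J$ of steps is equally close to the flow. It remains to estimate the outcome of that scheme.

Put $U=(e_0,W)$, where the columns of $W$ are given a zero label coordinate. Put $Q=U^T\Gamma U$ and $\Gamma'=(I-e_0e_0^T)\Gamma$. The vector $(y,W^Tx)$ has law $\mathcal N(0,Q)$. Thus $\bar{\mathcal L}$ and $\nabla_\beta\bar{\mathcal L}$ are fixed continuous functions of $(Q,\beta)$. Gaussian integration by parts gives
$$\nabla_W\bar{\mathcal L}=\Gamma'U\,\Psi(Q,\beta),$$
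where $\Psi$ is a matrix of averaged second derivatives of $\psi$, also fixed and continuous.

By induction, the $j$-th Euler iterate is $U_j=\sum_{i\le j}\Gamma'^{\,i}U_0\alpha_{ji}$, with square matrices $\alpha_{ji}$ of size $r+1$. Because $e_0$ is a column of $U_0$, the same induction shows that $\alpha_{ji}$, $Q_j$ and $\beta_j$ are fixed continuous functions of the moments
$$U_0^T\Gamma^lU_0,\qquad l\le2J+1.$$
Extend these functions to inexact moments by projecting each $Q_j$ onto the positive semidefinite cone. The moments are bounded, so by uniform continuity a constant precision suffices.

By the Weierstrass theorem, $\lambda^l$ is uniformly approximated on $[0,\kappa]$ by a polynomial in $e^{-\lambda}$. A constant number of runs of Lemma 1, each with $O(n\log n)$ examples, therefore gives all the moments. ∎

### D. Dissipative models

We replace Carleman linearization by a branching process in the manner of McKean [15].

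*Proof of Theorem S4.*

**Step 1: SGD follows the flow.** Let $g=-\nabla\bar{\mathcal L}$, and let $\theta(\cdot)$ solve $\dot\theta=g(\theta)$ from $\theta_0$. By (1), the unit ball is invariant, and on it
$$\langle\theta-\theta',g(\theta)-g(\theta')\rangle\le-\tfrac12\|\theta-\theta'\|^2.$$
On the ball, a single-example gradient has second moment at most $\sigma^2$, where $\sigma=(1+2q^3)\sqrt V$. The flow moves at most $\eta\sigma$ in time $\eta$, and projection does not increase distances. So $\Delta_t=\theta_t-\theta(\eta t)$ obeys
$$\begin{aligned}\mathbb E[\|\Delta_{t+1}\|^2\mid\theta_t]&\le\|\Delta_t\|^2+2\int_{\eta t}^{\eta(t+1)}\langle\Delta_t,g(\theta_t)-g(\theta(u))\rangle\,du+4\eta^2\sigma^2\\&\le(1-\eta/2)\|\Delta_t\|^2+9\eta^2\sigma^2.\end{aligned}$$
Hence $\mathbb E\|\Delta_T\|^2\le18\eta\sigma^2$, and it suffices to treat $\theta(\tau)$ with $\tau=\eta T$.

**Step 2: a random tree.** Put $K=\bar H-I\succeq0$ and $p_{ab}=f_{ab}+1/(8q^4)$. There are at most $2q^2$ pairs $(a,b)$, so $\sum(a+b)^2p_{ab}\le3/4$. Define a random vector $\Theta(\tau)$ recursively. Draw $t$ from the exponential distribution of mean one.

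- If $t\ge\tau$, return $e^{-\tau K}\theta_0$.
- Otherwise select a pair $(a,b)$ and one of the $a+b$ slots of the tensor $\bar A_{ab}$, each such choice having probability $p_{ab}$. Fill the other slots of $-\bar A_{ab}/p_{ab}$ with independent copies of $\Theta(\tau-t)$. Return $e^{-tK}$ times the resulting vector.
- If nothing is selected, return $0$.

The tree is dominated by a branching process with at most $q$ children per vertex and mean offspring at most $3/4$. By Hoeffding's inequality, it has more than $M$ vertices with probability at most $e^{-M/(8q^2)}$. Also $\|\Theta\|\le1$. Conditioning on the root shows that $\mathbb E\Theta$ satisfies the Duhamel equation of the flow. By uniqueness, $\mathbb E\Theta(\tau)=\theta(\tau)$.

Thus $\theta(\tau)^TO\theta(\tau)=\mathbb E\,\Theta'^TO\Theta$ for independent copies $\Theta,\Theta'$. The linear quantity is treated in the same way. We record $0$ if a tree has more than $M=O(q^2\log(1/\epsilon))$ vertices.

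**Step 3: random unitaries.** Given the trees, $\Theta'^TO\Theta$ is a product of $O(M)$ contractions. To see this at a vertex, transpose $\bar A_{ab}$ if necessary so that the selected slot is an output. Prepare the children at the inputs, apply the matrix, and then apply the transposed preparations of the remaining children.

Give each vertex a register with $n$ levels and one empty level, and extend $K$ and the other matrices by zero. A factor $G$ equal to $-\bar A_{ab}/p_{ab}$ or its transpose is the block $\langle1|\hat G|0\rangle$ of the symmetric contraction
$$\hat G=|1\rangle\langle0|\otimes G+|0\rangle\langle1|\otimes G^T$$
on a fresh flag qubit. We now use
$$e^{-tK}=\mathbb E\,e^{i\xi tK},\qquad\hat G=\mathbb E\,e^{i\zeta(\hat G-I)}.$$
Here $\xi$ is standard Cauchy, as in Ref. [16]. The variable $\zeta$ equals $\pi j/2$ with probability $4/(\pi j)^2$ for each odd integer $j$, so its characteristic function is $1-|u|$ on $[-2,2]$.

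The target is thereby an average of matrix elements of products of unitaries, which a Hadamard test estimates. Each angle exceeds $R$ in magnitude with probability $O(1/R)$. We record $0$ if any angle exceeds $R=O(M/\epsilon)$.

**Step 4: using the examples.** Up to a known phase, each unknown unitary is $e^{i\alpha\bar X}$. Here $|\alpha|\le R$, and $X(z)$ is a known symmetric function of an example with $\|\mathbb EX^2\|\le64q^8V$.

For real $\gamma$ we can write $e^{i\gamma X}-I-i\gamma X=\gamma^2XFX$ with $\|F\|\le1/2$. By Cauchy–Schwarz and $\bar X^2\preceq\mathbb EX^2$,
$$\|\mathbb Ee^{i\gamma X}-e^{i\gamma\bar X}\|\le\gamma^2\|\mathbb EX^2\|.$$
Replace $e^{i\alpha\bar X}$ by the product of $e^{i\alpha X(z)/J}$ over $J$ fresh examples. The mean of the Hadamard test is linear in each factor, so the total bias is $O(MR^2q^8V/J)$. Some $J=V\,\mathrm{poly}(q,1/\epsilon)$ and $O(1/\epsilon^2)$ successive tests suffice. The memory consists of $O(M)$ registers, flags and rounded parameters. ∎

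## III. The classical lower bound

Throughout this section, $d=n-1$, and coordinates $2,\dots,n$ are called *hidden*.

### A. The hard distributions

Let $a_0=e_0$ and $a_{2k+1}=e_1$. Let $a_1,\dots,a_{2k}$ be independent $\mathcal N(0,I_d/d)$ vectors on the hidden coordinates. Write $A=(a_0,\dots,a_{2k+1})$, $w=600k$ and $L=100kw$. For $t\in[-1,1]$, define a symmetric matrix $C_t$ by
$$\phi^TC_t\phi=w(\phi_0-\phi_1)^2+L\sum_{\substack{1\le j\le2k\\j\ne k}}(\phi_j-\phi_{j+1})^2+L(\phi_k^2+\phi_{k+1}^2-2t\phi_k\phi_{k+1}).$$
It is positive semidefinite and tridiagonal, with absolute row sums at most $4L$. Set
$$\Gamma_t=I+AC_tA^T.$$

Call $A$ *good* if $\frac12I\preceq A^TA\preceq2I$. Since $\mathbb E\|A^TA-I\|_F^2=O(k^2/d)$, this has probability at least $0.99$ for $n\ge n_0$.

**Lemma 2.** *Let $A$ be good. Then $I\preceq\Gamma_t\preceq\kappa I$. For $t=0$, $\mathcal L^*\ge0.99\,\mathbb Ey^2$. For $t=\pm1$, $\mathcal L^*\le0.01\,\mathbb Ey^2$ and $|\theta_1^*+t|\le0.11$.*

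*Proof.* We have $\|\Gamma_t\|\le1+8L\le\kappa$ and $\mathbb Ey^2=1+w$. For $v=(1,-\theta)$ and $\phi=A^Tv$, the loss is $\|v\|^2+\phi^TC_t\phi$. Note that $\phi_0=1$ and $\phi_{2k+1}=-\theta_1$.

Let $t=0$. Applying Cauchy–Schwarz to $1=\sum_{j<k}(\phi_j-\phi_{j+1})+\phi_k$ gives
$$\phi^TC_0\phi\ge(1/w+k/L)^{-1}=w/1.01.$$
Together with $\|v\|\ge1$, this proves the claim for $t=0$.

Let $t=\pm1$. Take $\phi_j=1$ for $j\le k$ and $\phi_j=t$ otherwise, and put $v=A(A^TA)^{-1}\phi$. Then $\phi^TC_t\phi=0$, so $\mathcal L^*\le\|v\|^2\le4k+4\le6k=0.01w$. For the optimal $v$, Cauchy–Schwarz along the whole chain gives
$$(1+t\theta_1^*)^2\le(1/w+2k/L)\,6k=0.0102.\qquad∎$$

### B. Derivatives of the acceptance probability

Put $m=\max(Ps,k)$. If $m>d$, the first bound of Theorem S2 is immediate, so assume $m\le d$. By adding at most $2d$ ignored examples, assume that $N\ge d$ and $N=Mm$ for an integer $M$.

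Give each of $M$ players a block of $m$ consecutive examples. The players simulate the learner by broadcasting its memory at the end of each block. Each player sends at most $m$ bits over all passes. Put
$$\rho=\sqrt{Nm}/d.$$

Let $f(z_1,\dots,z_N)\in[0,1]$ be the probability that the learner accepts. Let $\varphi_\Gamma$ be the joint density of the $N$ examples. For hidden coordinates $a,b$, define
$$D_{ab}=\sum_{\nu=1}^N\frac{\partial^2}{\partial z_{\nu a}\,\partial z_{\nu b}},\qquad G_\ell(\Gamma)=\int f\,D^\ell\varphi_\Gamma.$$
Here $D^\ell$ is a matrix power, so $G_\ell$ is a symmetric $d\times d$ matrix. The next lemma is the main estimate.

**Lemma 3.** *Suppose $\rho\le1$. For all $\Gamma\succeq I$ and $2\le\ell\le k$,*
$$\|G_\ell(\Gamma)\|\le(8k^5d)^\ell\rho^\ell,\qquad|\operatorname{tr}G_\ell(\Gamma)|\le2(8k^5d)^\ell\rho^{\ell-1}.$$

Martingales of conditional means were used to bound Fourier coefficients of protocols in Ref. [17]. We use them together with Burkholder's inequality [18]. It states that if $F$ is the final value of a Hilbert-space-valued martingale starting at zero, and $S(F)^2$ is the sum of the squared norms of its increments, then for $p\ge2$,
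$$(p-1)^{-1}\|S(F)\|_{L^p}\le\|F\|_{L^p}\le(p-1)\|S(F)\|_{L^p}.\tag{3}$$
Tensors carry the Frobenius norm below.

*Proof of Lemma 3.*

**Step 1: derivatives as matrix products.** Write each example as a standard Gaussian plus an independent $\mathcal N(0,\Gamma-I)$ vector. Arrange the hidden standard Gaussian coordinates of player $i$ in an $m\times d$ matrix, and write that matrix as
$$(2\ell)^{-1/2}\sum_{r=1}^\ell(X_{r,i}+X'_{r,i}),$$
with independent standard Gaussian matrices $X_{r,i},X'_{r,i}$. The *input* of player $i$ consists of these matrices, the remaining parts of its examples, and its random bits. The inputs are independent, and the transcript $\mathcal T$ is a function of them.

This decomposition writes $\varphi_\Gamma$ as a convolution. Each term of $D^\ell$ has $2\ell$ derivatives, and we place one on each of the $2\ell$ new Gaussian factors. This gives
$$G_\ell=(2\ell)^\ell\,\mathbb E[\mathbf 1_{\rm accept}\,Z_1\cdots Z_\ell],\qquad Z_r=\sum_{i=1}^MY_{r,i},\qquad Y_{r,i}=X_{r,i}^TX'_{r,i}.\tag{4}$$
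Acceptance is determined by $\mathcal T$. So it suffices to bound the expected norm and the expected absolute trace of $\mathbb E[Z_1\cdots Z_\ell\mid\mathcal T]$.

**Step 2: moments for one player.** A *run* of length $j$ is a product of $j$ consecutive matrices $Y_{r,i}$ of one player. It is a product $F_1\cdots F_{2j}$ of independent standard Gaussian matrices, with $j$ inner dimensions equal to $m$ and $j-1$ equal to $d$.

Let $T$ be a fixed matrix. Given $F_2,\dots,F_{2j}$, the variable $\langle T,F_1\cdots F_{2j}\rangle$ is a centered Gaussian with standard deviation $\|TF_{2j}^T\cdots F_2^T\|_F$. Its conditional $L^m$ norm is at most $\sqrt m$ times this quantity.

If $T'$ is fixed and $F$ is standard Gaussian with $e\ge m$ columns, then $\|T'F\|_F^2$ is a combination of $\chi^2_e$ variables with nonnegative coefficients summing to $\|T'\|_F^2$. Since $\|\chi_e^2\|_{L^{m/2}}\le e+m\le2e$, the $L^m$ norm of $T'F$ is at most $\sqrt{2e}\,\|T'\|_F$. Iterating,
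$$\|\langle T,F_1\cdots F_{2j}\rangle\|_{L^m}\le\lambda_j\|T\|_F,\qquad\lambda_j=\sqrt2\,m\,(4md)^{(j-1)/2}.$$

Now let $H_i$ be a tensor product of disjoint runs of player $i$, of total length $u$. The runs are independent. Conditioning on all but one of them and applying Minkowski's inequality, one run at a time, gives
$$\|\langle T,H_i\rangle\|_{L^m}\le\lambda\|T\|_F\tag{5}$$
for every tensor $T$, where $\lambda$ is the product of the $\lambda_j$ over the runs. Since $d\le N$, we have $\sqrt M\lambda_j\le(2\rho d)^j$. Therefore
$$\sqrt M\,\lambda\le(2\rho d)^u.\tag{6}$$

**Step 3: conditioning on the transcript.** The inputs that produce a given transcript, or a given prefix of one, form a product set. So the inputs remain independent after conditioning, and each message changes the conditional law of its sender only.

Let $\pi_i(\mathcal T)$ be the prior probability of player $i$'s factor in this product set. Then
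$$\mathbb E\frac1{\pi_i(\mathcal T)}\le\sum_{\mathcal T}\prod_{i'\ne i}\pi_{i'}(\mathcal T)\le2^m.$$
Indeed, the sum is the expected number of transcripts consistent with the other players' inputs, and such a transcript is determined by the at most $m$ bits that player $i$ sends.

By (5) and Hölder's inequality, $\mu_i=\mathbb E[H_i\mid\mathcal T]$ satisfies $\|\mu_i\|_F\le\lambda\,\pi_i(\mathcal T)^{-1/m}$. Hence $\|\mu_i\|_{L^k}\le\|\mu_i\|_{L^m}\le2\lambda$.

Reveal the transcript one message at a time. Each $\mu_i$ is the final value of a martingale starting at $\mathbb EH_i=0$, and at most one of these martingales moves at each step. For any fixed set $\mathcal I$ of players, all with the same pattern of runs, it follows that $S(\sum_{i\in\mathcal I}\mu_i)^2=\sum_{i\in\mathcal I}S(\mu_i)^2$. Both sides of (3), the triangle inequality in $L^{k/2}$ and (6) now give
$$\Big\|\sum_{i\in\mathcal I}\mu_i\Big\|_{L^k}\le k^2\Big(\sum_{i\in\mathcal I}\|\mu_i\|_{L^k}^2\Big)^{1/2}\le2k^2(2\rho d)^u.\tag{7}$$

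**Step 4: assembling the product.** Expand
$$Z_1\cdots Z_\ell=\sum_{i_1,\dots,i_\ell}Y_{1,i_1}\cdots Y_{\ell,i_\ell}.$$
Group the terms by the partition of $\{1,\dots,\ell\}$ that records which $i_r$ are equal. There are at most $\ell^\ell$ partitions.

Fix a partition with $b$ parts. Its terms assign distinct players to the parts. As in color coding [19], color each player independently with a uniformly random part. The sum over distinct players equals $b^b$ times the average, over colorings, of the sum in which each part uses only players of its own color.

Fix a coloring, and split each part into maximal intervals, which give runs. Different parts now use disjoint sets of players, whose inputs are independent given $\mathcal T$. The conditional expectation of the restricted sum is therefore a contraction of $b$ tensors, each of the form bounded in (7). Because the intervals are maximal, no index is contracted within a single tensor. By repeated Cauchy–Schwarz, the Frobenius norm of such a contraction is at most the product of the Frobenius norms of the tensors.

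Since $b\le\ell\le k$, Hölder's inequality and (7) give
$$\mathbb E\big\|\mathbb E[Z_1\cdots Z_\ell\mid\mathcal T]\big\|_F\le k^\ell\cdot k^\ell\cdot(2k^2)^\ell(2\rho d)^\ell=(4k^4\rho d)^\ell.$$
With (4), this proves the first bound.

For the trace, take the intervals cyclically. The same argument covers all partitions with $b\ge2$. The remaining partition contributes $\sum_i\operatorname{tr}(Y_{1,i}\cdots Y_{\ell,i})$. This is a sum of $M(md)^\ell$ orthonormal monomials, so its $L^2$ norm is
$$\sqrt M\,(md)^{\ell/2}=\rho d^2\,(md)^{(\ell-2)/2}\le d^\ell\rho^{\ell-1}.$$
Adding the two contributions and using $\rho\le1$ proves the second bound. ∎

### C. Integration by parts

Gaussian interpolation with repeated integration by parts was used by Bansal and Sinha [20] for Forrelation. In our setting the expansion does not terminate, so we stop it before it reaches either end of the chain.

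*Proof of Theorem S2.* Let $p(t)=\mathbb E_A\int f\varphi_{\Gamma_t}$. We show that $p$ is nearly constant when $\rho$ is small.

For a symmetric variation $\dot\Gamma$ supported on the hidden coordinates, the Gaussian density obeys the heat equation
$$\dot\varphi_\Gamma=\tfrac12\sum_{a,b}\dot\Gamma_{ab}D_{ab}\varphi_\Gamma.\tag{8}$$
Every derivative of $\varphi_\Gamma$ has $L^1$ norm bounded uniformly over $\Gamma\succeq I$. This justifies the differentiations and integrations by parts below.

Define $\alpha_\ell(j)=\mathbb E_A[a_k^TG_\ell(\Gamma_t)a_j]$. Since $\partial_t\Gamma_t=-L(a_ka_{k+1}^T+a_{k+1}a_k^T)$, equation (8) gives
$$p'(t)=-L\,\alpha_1(k+1).$$

Let $2\le j\le2k-1$. The derivative of $\Gamma_t$ in coordinate $b$ of $a_j$ is $e_bu_j^T+u_je_b^T$, where $u_j=\sum_{j'}(C_t)_{jj'}a_{j'}$ is supported on the hidden coordinates. Gaussian integration by parts in $a_j$, together with (8), gives the exact recursion
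$$\alpha_\ell(j)=\frac{\delta_{jk}}d\,\mathbb E_A\operatorname{tr}G_\ell(\Gamma_t)+\frac1d\sum_{|j'-j|\le1}(C_t)_{jj'}\,\alpha_{\ell+1}(j').\tag{9}$$

Apply (9) $k-1$ times, starting from $\alpha_1(k+1)$. At level $\ell\le k-1$ the indices obey $|j-k-1|\le\ell-1$, so they stay in the permitted range. There is no trace term at $\ell=1$, because $j=k+1$. At the last level, $|\alpha_k(j)|\le\sup_\Gamma\|G_k\|$, because $\mathbb E\|a_k\|\|a_j\|\le1$. Hence
$$|p'(t)|\le\sum_{\ell=2}^{k-1}\Big(\frac{4L}d\Big)^\ell\sup_{\Gamma\succeq I}|\operatorname{tr}G_\ell|+d\Big(\frac{4L}d\Big)^k\sup_{\Gamma\succeq I}\|G_k\|.$$

Put $B=32Lk^5=O(k^7)$, and suppose that
$$\rho\le\frac{d^{-1/k}}{100B^2}.\tag{10}$$
Lemma 3 then gives
$$|p'(t)|\le2\sum_{\ell\ge2}B^\ell\rho^{\ell-1}+d(B\rho)^k\le0.05.$$
So $p$ varies by at most $0.1$ on $[-1,1]$.

By Lemma 2, a learner for (a) distinguishes $t=1$ from $t=0$ when $A$ is good. A learner for (b) distinguishes $t=1$ from $t=-1$. In either case two values of $p$ differ by at least $2\cdot0.99\cdot\frac23-1=0.32$.

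Therefore (10) fails, and $Nm>d^{2-2/k}/(10^4B^4)$. Since $m\le kPs$ and the padding added at most $2d$ examples, the first bound follows.

For unlimited memory, omit the padding and treat all $N$ examples as one block. Equation (4) still holds. For unit vectors $u,v$, orthogonality of monomials gives
$$\mathbb E(u^TZ_1\cdots Z_\ell v)^2=N^\ell d^{\ell-1},\qquad\mathbb E(\operatorname{tr}Z_1\cdots Z_\ell)^2=(Nd)^\ell.$$
So the conclusion of Lemma 3 holds with $\rho=\sqrt{N/d}$ whenever $N\le d$. The argument above shows that (10) fails for this $\rho$ too, which is the second bound. ∎

## IV. Other comments

### A. Aaronson's criteria

Theorem S1 meets the four requirements of Ref. [4] directly.

- *Input state.* It is a superposition of two basis states.
- *Matrix access.* Each gate is computed from one incoming number and one running sum.
- *Conditioning.* The classical lower bound already holds at condition number $O(\log^2n)$.
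- *Output.* It is a single number, and the classical learner is asked for less, namely one bit of it.

### B. The relationship between this work and Ref. [1]

From Ref. [1] we take the aim of following the training of a classical model in a logarithmic quantum memory, the polynomial form of the dynamics and the role of dissipation. That work seeks running time polylogarithmic in $n$, given a sparse oracle. We charge for reading the data, allow dense weights and obtain an unconditional separation in memory.

Our results do not establish its running-time claims or cover its almost dissipative regime in general. The classical lower bound is proved for least squares, which belongs to both of our nonlinear classes. We do not claim that every model in those classes is hard.
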